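# Enforcing continuous symmetry: The cost is set by repeated factors, not by the size of the group

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation and consistency losses impose a symmetry through finitely many transformations. For a finite group, logarithmically many transformations serve all models at once. For continuous groups, the number was known only in special cases. We determine it for every compact connected Lie group. It is infinite unless the group is semisimple. In the semisimple case, at fixed accuracy, it equals up to absolute constants
$$\kappa(G)=1+\max_{\mathfrak h}\frac{\log m_{\mathfrak h}}{\dim\mathfrak h},$$
where $m_{\mathfrak h}$ counts the simple factors of type $\mathfrak h$. Accuracy $\varepsilon$ is reached with $\kappa(G)\,\varepsilon^{-1-o(1)}$ transformations, and the exponent is optimal. For example, independent rotations at $m$ sites in three dimensions require $\Theta(\log m)$ transformations, while $2^{n^2}$ independent copies of $SU(n)$ require only a constant number. The proof passes from a subgroup to the full group using a penalty that is symmetric under the subgroup and may be arbitrarily large.

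## 1 Introduction

A model can be made approximately symmetric by averaging it over a few transformations, by training on transformed data, or by penalizing disagreement between transformed inputs. Each method costs more as transformations are added. Tahmasebi & Weber (2026) called the smallest sufficient number the *averaging complexity* and bounded it by $O(\log|G|/\varepsilon)$ for finite groups. This says nothing about continuous groups. For those, Tahmasebi et al. (2026) showed that $O(\log(\dim\mathcal F)/\varepsilon)$ random transformations suffice for a finite-dimensional model class $\mathcal F$, and remarked that designed sets may do better.

Designed sets of bounded size are known for $SO(3)$ (Lubotzky et al., 1986) and, recently, for all $SU(n)$ (Anshu et al., 2026). These groups have a single simple factor. A local or gauge symmetry has one factor for each of $m$ sites, and treating the sites separately takes at least $m$ transformations.

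In this paper, we find the averaging complexity of every compact connected Lie group. Our subgroup-to-group framing follows the work of Weltevrede et al. (2026) on offline reinforcement learning. Their agent is symmetric under a subgroup during training and must generalize to the full group. They argue that a penalty on its values can be arbitrarily large provided it respects the symmetry, and they recommend enforcing symmetry by a consistency loss.

We likewise combine a subgroup with a consistency loss. Our subgroup applies the same transformation at every site. We prove that consistency under *one* further transformation extends this global symmetry to the local one, for exponentially many sites in the dimension of the factor. The proof constructs a globally symmetric penalty that is doubled both by the further transformation and by its inverse. This is incompatible with the transformation nearly fixing the model, however large the penalty is.

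The resulting set of transformations depends only on the group. It can be fixed before training and reused for every architecture and dataset.

## 2 Background

Throughout, $c,C>0$ denote absolute constants whose values may change.

**Representations.** Let $G$ be a compact group and $\pi$ a continuous unitary representation. For a closed subgroup $B\le G$, we write $P_B$ for the orthogonal projection onto the $B$-invariant vectors. In learning problems the vectors are models $f\in L^2(X,\nu;\mathbb C^d)$, where $\nu$ is an invariant input distribution, and $(\pi(g)f)(x)=\psi(g)f(g^{-1}x)$ for an output representation $\psi$. Then $P_Gf$ is the equivariant model closest to $f$.

**Lie groups.** The Lie algebra of a compact connected Lie group is the direct sum of its center and of simple ideals. The group is *semisimple* if this center is zero. We write $m_{\mathfrak h}$ for the number of simple ideals isomorphic to $\mathfrak h$. All groups in our theorems are nontrivial.

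**Averaging and consistency.** A probability measure $\omega$ on $G$ defines an averaging operator and a consistency loss:
$$\pi(\omega)=\mathbb E_{g\sim\omega}\,\pi(g),\qquad \mathcal L_\omega(v)=\mathbb E_{g\sim\omega}\|\pi(g)v-v\|^2 .$$
For Haar measure these are $P_G$ and $\mathcal L_G(v)=2\|v-P_Gv\|^2$.

### 2.1 Averaging complexity

**Definition 1 (Averaging complexity).** A finitely supported probability measure $\omega$ on $G$ has *accuracy* $\varepsilon$ if
$$\|\pi(\omega)v-P_Gv\|^2\le\varepsilon\,\|v-P_Gv\|^2$$
for all $\pi$ and $v$. The averaging complexity $\mathrm{AC}(G,\varepsilon)$ is the smallest support size of such a measure.

Equivalently, $\|\pi(\omega)\|\le\sqrt\varepsilon$ for every nontrivial irreducible $\pi$. This is the weak notion of Tahmasebi & Weber (2026), imposed on all model classes at once. They also allow signed weights that sum to one, and we indicate where our lower bounds cover these.

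**Example.** Suppose that each of $m$ nodes of a graph stores three-dimensional features in its own coordinate frame. Predictions should not depend on the frames, so the symmetry group is $SO(3)^m$. Rotating all frames together gives the *diagonal* subgroup $\Delta\cong SO(3)$. A model can be exactly $\Delta$-invariant and still depend on the relative orientation of the frames.

## 3 Theoretical analysis of the cost of symmetry

**Definition 2 (Repetition index).** For a compact connected semisimple Lie group $G$, let
$$\kappa(G)=1+\max_{\mathfrak h:\,m_{\mathfrak h}\ge1}\frac{\log m_{\mathfrak h}}{\dim \mathfrak h}.$$

### 3.1 From a subgroup to the full group

**Theorem 1.** *For every $\beta>0$ there is a constant $C_\beta$ such that, for every compact connected semisimple Lie group $G$ and every $\varepsilon\in(0,1)$,*
$$\mathrm{AC}(G,\varepsilon)\le C_\beta\,\kappa(G)\,\varepsilon^{-1-\beta}.$$

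The main ingredient is the following statement about the diagonal subgroup $\Delta\le SU(N)^m$.

**Proposition 1.** *There are absolute constants $N_0,c,\gamma>0$ with the following property. If $N\ge N_0$ and $m\le2^{cN^2}$, then some $a\in G=SU(N)^m$ satisfies*
$$\|P_\Delta\pi(a)P_\Delta\|\le1-\gamma$$
*for every nontrivial irreducible $\pi$. In particular, every $\Delta$-invariant vector $v$ in any representation satisfies $\|v-P_Gv\|^2\le\|\pi(a)v-v\|^2/(2\gamma)$.*

*Proof outline.* We choose the coordinates of $a$ to be pairwise far apart and build a kernel $K$ from their similarities. The penalty is $H=\sum_{j,l}K_{jl}\,X_j\cdot X_l$, where $X_j$ is the vector of infinitesimal generators at site $j$. It commutes with $\Delta$. We then find a statistic that is concentrated around a multiple of $H$ on $\Delta$-invariant vectors, and around twice that multiple after applying either $a$ or $a^{-1}$. An interpolation argument turns this into Proposition 1. For Theorem 1, error-correcting codes combine $O(\kappa(G))$ instances of the proposition. Complete proofs are in Appendices B.1 and B.3.

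### 3.2 The consequences of using too few transformations

With too few transformations, two sites are moved in nearly the same way. A model that depends only on their relative frame then survives averaging. The next theorem shows that this obstruction matches Theorem 1.

**Theorem 2.** *Let $G$ be a compact connected Lie group and $0<\varepsilon\le1/5$.*

1. *If $G$ is not semisimple, then $\mathrm{AC}(G,\varepsilon)=\infty$.*
2. *If $G$ is semisimple, then $\mathrm{AC}(G,\varepsilon)\ge c\max\{\kappa(G),1/\varepsilon\}$.*
3. *If $G$ is simply connected, or $G=SO(n)^m$ with $n\ge3$, then $\mathrm{AC}(G,\varepsilon)\ge c\,\kappa(G)/(\varepsilon\log(1/\varepsilon))$.*

*Parts 1 and 3 also hold for signed weights.*

The proof adapts classical covering and rank arguments, and is in Appendix B.2.

### 3.3 Examples

Together, the theorems give $\mathrm{AC}(G,1/5)=\Theta(\kappa(G))$ for semisimple $G$, with absolute constants.

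| Group | Transformations at fixed accuracy |
|---|---|
| $SO(2)$, $U(n)$ | $\infty$ |
| $SO(3)^m$, $SU(2)^m$, $SU(3)^m$ | $\Theta(1+\log m)$ |
| $SU(n)^m$, $SO(n)^m$ with $n\ge3$ | $\Theta(1+(\log m)/n^2)$ |
| $\prod_{n=2}^{M}SU(n)^{2^{n^2}}$, for any $M$ | $\Theta(1)$ |

## 4 Consequences for data augmentation

Let $\omega$ have accuracy $\varepsilon$. First, its consistency loss approximates the loss over the whole group for every model, including a model trained against $\omega$.

**Corollary 1.** *Every vector $v$ satisfies $|\mathcal L_\omega(v)-\mathcal L_G(v)|\le\sqrt\varepsilon\,\mathcal L_G(v)$. In particular, every measurable classifier $f$ with finitely many labels satisfies*
$$\Pr_{x\sim\nu,\,g\sim\mathrm{Haar}}[f(gx)\ne f(x)]\le\frac1{1-\sqrt\varepsilon}\Pr_{x\sim\nu,\,g\sim\omega}[f(gx)\ne f(x)].$$

*Proof.* With $u=v-P_Gv$, we have $\mathcal L_\omega(v)=2\|u\|^2-2\operatorname{Re}\langle u,\pi(\omega)u\rangle$. For the second claim, take $v$ to be the one-hot encoding of $f$. ∎

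Second, consider an infinite ensemble of infinitely wide networks, whose mean follows kernel gradient flow. Gerken & Kessel (2024) control its equivariance when the augmentations form a finite subgroup that closely approximates $G$. The measure $\omega$ removes the need for such a subgroup.

**Corollary 2.** *Let $G$ act continuously on $X$, and let $\Theta$ be a continuous kernel with $\Theta(gx,gx')=\Theta(x,x')$ and $\Theta(x,x)\le1$. Take any dataset whose targets have norm at most one. Let $f^\omega_t$ and $f^G_t$ be the kernel gradient flows from zero on half the mean squared error, with inputs augmented by $\omega$ and by Haar measure. Then $\sup_x\|f^\omega_t(x)-f^G_t(x)\|\le t\sqrt\varepsilon$.*

*Proof.* The group acts unitarily on the reproducing kernel Hilbert space. Write $b-\Sigma f$ for the negative gradient of the unaugmented loss. Since $f^G_t$ is invariant, $e=f^\omega-f^G$ satisfies
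$$\dot e=-\mathbb E_{g\sim\omega}[\pi(g)\Sigma\pi(g)^*]\,e+(\pi(\omega)-P_G)(b-\Sigma f^G).$$
The operator in the expectation is positive. The loss of $f^G_t$ decreases, so $\|b-\Sigma f_t^G\|\le1$. Hence $\|e_t\|\le t\sqrt\varepsilon$, and this norm dominates the supremum norm. ∎

The two ensembles therefore select the same label or action wherever the margin of $f^G_t$ exceeds $2t\sqrt\varepsilon$.

## 5 Related works

**Approximate symmetry** has been analyzed mainly through random transformations (Tahmasebi & Weber, 2026; Tahmasebi et al., 2026), following Alon & Roichman (1994). For continuous groups these bounds grow with the model class. For functions on $(\mathbb R^3)^m$ of bounded degree in each site, they are linear in $m$. Our bound is logarithmic in $m$ and holds for all degrees. Yang et al. (2023) study the statistical benefits of consistency losses.

**Spectral gaps in compact groups** settle the case of $SU(n)$. Anshu et al. (2026), building on Baer & Haah (2026), give sets of bounded size with a gap independent of $n$. We use their result as an input, together with the amplification theorem of Jeronimo et al. (2022). Lubotzky & Shomroni (2026) study powers of finite simple groups of Lie type.

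The closest work to Proposition 1 is by Pisier (2014; 2017). He constructs $e^{cN^2}$ tuples of $N\times N$ unitaries that are *pairwise* separated. This gives a gap on products of two defining representations. Proposition 1 gives a gap on all representations, with any number of factors and any weights. The covering argument in Theorem 2 goes back to Wassermann (1991) and de la Harpe et al. (1993).

**Proof techniques** that we borrow include bounded generation (Shalom, 1999), expansion of products through matrix rings (Kassabov, 2007), and the fourth moment method (Berger, 1997). Our penalty plays the role of the degree function in Shalom's proof of relative property (T), and of the drift functions of Eskin & Margulis (2004). In those settings the potential is an ordinary function. Here it is an operator built from generators that do not commute.

## 6 Conclusion & limitations

We determined how many transformations are needed to enforce a compact connected Lie symmetry on all models. Apart from a central torus, the only obstruction is a simple factor that is repeated more than exponentially often in its dimension.

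Several limitations remain. The bounds on $\varepsilon$ differ by a factor $\varepsilon^{-o(1)}$. Outside part 3 of Theorem 2, we prove tightness in $\kappa$ and in $\varepsilon$ separately, and tightness in $\kappa$ only for nonnegative weights. Our constants are very large and parts of the construction are probabilistic, so we make no practical claims and report no experiments. Finally, we do not treat disconnected groups, and a restricted model class may need fewer transformations.

---

# Supplementary Materials

## A Extended background

We use the following results.

**Fact 1** (Anshu et al., 2026, Corollary 2.18). There are absolute constants $d_0,\gamma_0>0$ such that every $SU(N)$, $N\ge2$, carries a probability measure $\mu$ on at most $d_0$ elements with $\|\pi(\mu)\|\le1-\gamma_0$ for all nontrivial irreducible $\pi$.

(A gap $\gamma$ on the representations that are trivial on the center already implies this form. Applied to $v\otimes\bar v$ for a unit vector $v$, it gives $\mathbb E|\langle v,\pi(g)v\rangle|^2\le1-\gamma/2$. One then makes $\mu$ symmetric and lazy.)

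**Fact 2** (Ershov & Jaikin-Zapirain, 2010). The group $EL_3(\mathbb Z\langle x,y\rangle)$, generated by elementary matrices, has property (T). That is, there are a finite subset $S$ and a constant $C$ with $\sup_g\|\pi(g)v-v\|\le C\max_{s\in S}\|\pi(s)v-v\|$ for all $\pi,v$.

**Fact 3** (Jeronimo et al., 2022, Theorem 1.10). Fix $\lambda_0<1$ and $\beta>0$. For every finite set $S$ and $\lambda\in(0,1)$, there is a list $W$ of $O_{\lambda_0,\beta}(|S|\lambda^{-2-\beta})$ words over $S$ with the following property. If $f$ maps $S$ to matrices of norm at most one and $\|\mathbb E_{s\in S}f(s)\|\le\lambda_0$, then $\|\mathbb E_{w\in W}f(w_1)\cdots f(w_t)\|\le\lambda$.

**Fact 4** (Alon, 2009). Let $m^{-1/2}\le\lambda<1/2$. A real $m\times m$ matrix with unit diagonal and off-diagonal entries in $[-\lambda,\lambda]$ has rank at least $c\log m/(\lambda^2\log(1/\lambda))$.

We also use three standard tools.

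- **Concentration.** A Haar-random $u\in SO(n)$ satisfies $\Pr[|\operatorname{tr}u|>n/4]\le2e^{-cn^2}$ (Meckes, 2019).
- **Cartan decomposition.** If $B$ is the identity component of the fixed group of an involution of a compact connected Lie group $G$, then $G=BAB$ for a torus $A$ (Helgason, 1978).
- **Interpolation.** For a positive definite matrix $H$ and any matrix $A$, the function $s\mapsto\|H^sAH^{-s}\|$ is log-convex, by the three-lines theorem.

## B Proofs

### B.1 Proof of Theorem 1

For a representation $\pi$ and a vector $v$, put $\delta(A)=\sup_{g\in A}\|\pi(g)v-v\|$. For a finite multiset $S$, let $\mathcal L_S$ be the consistency loss of the uniform measure on $S$. Given $k\ge1$, call $A\subset G$ **$k$-cheap** if some multiset $S\subset G$ with $|S|\le Ck$ satisfies
$$\delta(A)^2\le C\,\mathcal L_S(v)\qquad\text{for all }\pi,v.$$
The constant $C$ will be enlarged only a bounded number of times.

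Single elements are $1$-cheap. Subsets and homomorphic images of $k$-cheap sets are $k$-cheap. So is a product of boundedly many $k$-cheap sets. For the last claim, use $\delta(AA')\le\delta(A)+\delta(A')$, repeat the multisets until their sizes agree within a factor two, and take their union.

Say that a probability measure $\mu$ on a closed subgroup $B$ has *gap* $\gamma$ if $\operatorname{Re}\langle u,\pi(\mu)u\rangle\le(1-\gamma)\|u\|^2$ in every nontrivial irreducible representation of $B$. Taking $u=v-P_Bv$ gives
$$\delta(B)^2\le4\|u\|^2\le(2/\gamma)\,\mathcal L_\mu(v).\tag{1}$$
In particular, $B$ is $k$-cheap if a measure with an absolute gap has $k$-cheap support.

For even $N$, let $z(\theta)=\operatorname{diag}(e^{i\theta},e^{-i\theta})\otimes I_{N/2}$. A matrix $g$ has *sign* $\epsilon\in\{\pm1\}$ if $gz(\theta)g^{-1}=z(\epsilon\theta)$ for all $\theta$.

**Lemma 1.** *Let $G=\prod_{j\in J}SU(N_j)$ with all $N_j$ even. Suppose that a random element of a $k$-cheap set has coordinates with signs $\epsilon_j$ that are uniform and 4-wise independent. Then $G$ is $k$-cheap.*

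*Proof.* The circle $\{(z(\theta))_j\}$ lies in an image of $SU(2)$, so it is $1$-cheap by Fact 1. Its conjugates $(z(\epsilon_j\theta))_j$ therefore form a $k$-cheap set. For uniform $\theta$, they define a measure on the torus $\mathbb T=\{(z(\theta_j))_j\}$.

The Fourier coefficient of this measure at $w\in\mathbb Z^J\setminus\{0\}$ is $\Pr[\xi=0]$, where $\xi=\sum_j\epsilon_jw_j$. Since $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$, Cauchy–Schwarz gives $\Pr[\xi\ne0]\ge1/3$. By (1), $\mathbb T$ is $k$-cheap.

Next, every element of $SU(N)$ is a product of four conjugates of $z(\pi/2)$. Indeed, a diagonal element is a product of two matrices, each a direct sum of $N/2$ elements of $SU(2)$. The first uses the coordinate pairs $(1,2),(3,4),\dots$, and the second uses $(2,3),\dots,(N,1)$. Every element of $SU(2)$ is a product of two elements with eigenvalues $\pm i$.

For $x\in G$ and $I\subset J$, let $x^I$ equal $x$ on $I$ and the identity elsewhere. By the last paragraph, $\{x^I:I\subset J\}$ lies in a product of four conjugates of $\mathbb T$, so it is $k$-cheap. The product of the measures from Fact 1 is supported on a product of $d_0$ such sets. It has gap $\gamma_0$, because irreducible representations of $G$ are tensor products. Now apply (1). ∎

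Fix an absolute integer $s_0\ge2$ such that, for all $s\ge s_0$, Proposition 1 applies to $N=8^s$ and $m=2^{b_s}$ with $b_s=\lfloor c\,64^s\rfloor\ge4$.

**Lemma 2.** *Every compact simply connected simple Lie group of rank $\ell$ is a product of at most $C$ homomorphic images of $SU(N)$. Here $N=2$ if $\ell<8^{s_0}$, and otherwise $N$ is the largest power of $8$ not exceeding $\ell$.*

*Proof.* There are finitely many groups with $\ell<8^{s_0}$, and they include the exceptional ones. Each is generated by its root subgroups, which are images of $SU(2)$. By Baire's theorem and compactness, it is a finite product of them.

For $N\le N'\le8N$, split the coordinates of $\mathbb C^{N'}$ into at most 16 blocks of size at most $N/2$. Block QR elimination writes each element of $SU(N')$ as a bounded product of special unitaries, acting on pairs of blocks in a fixed order. So $SU(N')$ is a bounded product of copies of $SU(N)$.

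It remains to reduce the other classical groups to $SU(\ell)$. If the subgroup $B$ in a Cartan decomposition contains a maximal torus, then $A$ is conjugate into $B$, and $G$ is a product of three conjugates of $B$. This reduces $\mathrm{Spin}(2\ell+1)$ to $\mathrm{Spin}(2\ell)$. It also reduces $\mathrm{Spin}(2\ell)$ and $Sp(\ell)$ to their connected subgroups with Lie algebra $\mathfrak u(\ell)$.

Such a subgroup is an image of $SU(\ell)$ times a maximal torus $T$. The image contains a subtorus $T_0\subset T$ of codimension one. The Weyl group of $G$ acts irreducibly, so $T=T_0\cdot wT_0w^{-1}$ for some Weyl element $w$. ∎

*Proof of Theorem 1.* Write $\kappa=\kappa(G)$. We first show that $G$ is $\kappa$-cheap. Pass to the simply connected cover and apply Lemma 2 to each factor. There are $O(8^s)$ types with rank in $[8^s,8^{s+1})$, each of dimension $O(64^s)$. It therefore suffices to treat
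$$G_0=SU(2)^{m_0}\quad\text{and}\quad G_1=\prod_{s}SU(8^s)^{m_s},$$
where $\log(2m_0)\le C\kappa$ and $\log(2m_s)\le C\kappa\,64^s$. Products over $s$ run over a finite set of integers $s\ge s_0$.

For any $m$, a greedy choice gives labels $x_1,\dots,x_m\in\mathbb F_2^D$, with $D=\lceil3\log_2(2m)\rceil$, such that any four or fewer are linearly independent. For uniform $y$, the bits $\langle y,x_j\rangle$ are then uniform and 4-wise independent.

*Step 1: the group $G_0$.* Let $\rho=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, which has order four and sign $-1$. View the labels as 0/1 vectors, and map $y\in\mathbb Z_4^D$ to $(\rho^{\langle y,x_j\rangle})_j$. By Hoeffding's inequality and a union bound over characters, some multiset of $O(D)$ elements has gap $1/2$ on $\mathbb Z_4^D$. The image of this group is thus $\kappa$-cheap, and Lemma 1 applies.

*Step 2: the group $\prod_sSU(8^s)$ is $1$-cheap.* The rings $M_s(\mathbb F_2)$ are simple, pairwise non-isomorphic, and generated by two elements. By the Chinese remainder theorem, their product is a quotient of $\mathbb Z\langle x,y\rangle$. Fact 2 then shows that $\prod_sSL_{3s}(\mathbb F_2)$ is $1$-cheap. Embed it in $\prod_sSU(8^s)$ through its permutation action on the spaces $\mathbb F_2^{3s}$.

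A transvection becomes an involution $\tau_s$ whose $(-1)$-eigenspace has dimension $8^s/4$. Hence the involution
$$\chi_s=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\otimes I\in SU(8^s),$$
which has sign $-1$, is a product of two conjugates of $\tau_s$. The set of all $\chi^I$ is therefore $1$-cheap. Apply Lemma 1 with a uniformly random $I$.

*Step 3: the group $\Gamma=\prod_sSU(8^s)^{2^{b_s}}$ is $1$-cheap.* Let $\Delta$ be the product of the diagonal subgroups, and let $a$ collect the elements from Proposition 1. By Step 2, $\Delta a\Delta$ is $1$-cheap. Let $h,h'$ be independent Haar elements of $\Delta$. In an irreducible representation, the average of $hah'$ is a tensor product of the operators in Proposition 1. Its law therefore has gap $\gamma$, and (1) applies.

*Step 4: the group $G_1$.* Give the factors of type $s$ labels $x_j\in\mathbb F_2^{D_s}$ as above. Choose an integer $k=O(\kappa)$ with $k>4D_s/b_s$ for all $s$. There are linear maps $\psi_{s,1},\dots,\psi_{s,k}:\mathbb F_2^{D_s}\to\mathbb F_2^{b_s}$ such that each nonzero vector is annihilated by at most $k/2$ of them. Indeed, random maps fail with probability at most $2^{D_s}2^k2^{-b_sk/2}<1$.

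Index the factors of $\Gamma$ of type $s$ by $\mathbb F_2^{b_s}$. Let $\Psi_i:\Gamma\to G_1$ be the homomorphism that copies coordinate $\psi_{s,i}(x_j)$ to coordinate $j$. By Step 3, there are multisets $S_i$ of equal, bounded size with $\delta(\Psi_i\Gamma)^2\le C\mathcal L_{S_i}(v)$.

Let $B$ be the group of elements $(\chi_s^{\langle y_s,x_j\rangle})_{s,j}$ with $y\in\prod_s\mathbb F_2^{D_s}$. Let $B_i$ be the subgroup obtained by requiring $y_s\in\operatorname{im}\psi_{s,i}^{\top}$ for all $s$. Then $B_i\subset\Psi_i\Gamma$, and every nontrivial character of $B$ is trivial on at most half of the $B_i$. The mixture of the uniform measures on the $B_i$ thus has gap $1/2$. By (1),
$$\delta(B)^2\le\frac4k\sum_{i=1}^k\delta(B_i)^2\le C\,\mathcal L_{S_1\uplus\dots\uplus S_k}(v).$$
So $B$ is $\kappa$-cheap. Lemma 1, applied to a uniform $y$, shows that $G_1$ is $\kappa$-cheap.

*Step 5: accuracy.* We now have a multiset $S\subset G$ of size $O(\kappa)$ with $\|u\|^2\le\delta(G)^2\le C\mathcal L_S(u)$ whenever $P_Gu=0$. Add the inverses and $2|S|$ copies of the identity. In every nontrivial irreducible representation, the resulting average is positive semidefinite with norm at most $1-1/(4C)$. Fact 3 with $\lambda=\sqrt\varepsilon$ completes the proof. ∎

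### B.2 Proof of Theorem 2

Let $\omega$ have accuracy $\varepsilon$ and support size $k$.

*Part 1.* If $G$ is not semisimple, it has a character $\zeta$ of infinite order. By Dirichlet's approximation theorem, some power $\zeta^t$, $t\ge1$, is arbitrarily close to $1$ on the support of $\omega$. This contradicts $|\sum_g\omega(g)\zeta(g)^t|\le\sqrt\varepsilon$.

*Part 2.* Apply Definition 1 in $L^2(G)$ to the indicator of a shrinking neighborhood of the identity. Its $k$ translates are eventually disjoint, so $1/k\le\sum_g\omega(g)^2\le\varepsilon$. This also holds for signed weights.

Now fix $\mathfrak h$ and put $m=m_{\mathfrak h}$. Choose a nontrivial irreducible representation $\rho$ of $\mathfrak h$ whose dimension $D$ satisfies $D^2\le C\dim\mathfrak h$. We take the adjoint representation for $\mathfrak{su}(2)$ and the exceptional types, and the defining representation otherwise.

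Let $\mathrm{Ad}_j(g)$ be the action of $g$ on the $j$-th copy of $\mathfrak h$. Under $\rho$, it is conjugation by a matrix in $U(D)$. That group has a $1/5$-net of size $11^{2D^2}$ in operator norm. If $m>11^{2D^2k}$, then some $j\ne l$ satisfy $\|\mathrm{Ad}_j(g)-\mathrm{Ad}_l(g)\|\le4/5$ throughout the support. It follows that
$$\mathbb E_{g\sim\omega}\frac{\operatorname{tr}(\mathrm{Ad}_j(g)\mathrm{Ad}_l(g)^\top)}{\dim\mathfrak h}\ge1-\tfrac12\left(\tfrac45\right)^2>\sqrt\varepsilon .$$
The left side is a matrix coefficient of $\mathrm{Ad}_j\otimes\mathrm{Ad}_l$ at a unit vector. This representation has no nonzero invariant vector, which is a contradiction. Hence $k\ge c\log m/\dim\mathfrak h$.

*Part 3.* For these groups, $\rho$ can be chosen to integrate to a representation $\rho_j$ of $G$ on each copy of $\mathfrak h$. The matrix with entries
$$D^{-1}\operatorname{Re}\sum_g\omega(g)\operatorname{tr}(\rho_j(g)\rho_l(g)^*)$$
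has unit diagonal and rank at most $2kD^2$. Its off-diagonal entries are at most $\sqrt\varepsilon$ in absolute value, since $\rho_j\otimes\bar\rho_l$ is nontrivial and irreducible. If $m\ge1/\varepsilon$, Fact 4 gives
$$k\ge\frac{c\log m}{\dim\mathfrak h\cdot\varepsilon\log(1/\varepsilon)}.$$
For smaller $m$, and for the constant term of $\kappa$, use $k\ge1/\varepsilon$. ∎

### B.3 Proof of Proposition 1

**Construction.** Let $r\ge9$ be an absolute integer, fixed below, and let $N$ be large. Put
$$n=\Big\lfloor\frac N{r(r+1)}\Big\rfloor,\qquad q=nr,\qquad p=N-q,\qquad c_0=\frac{pq}{N^2-1}.$$
Then $p\ge rq$ and $c_0\ge1/(5r)$. By concentration and a greedy choice, for $m\le2^{cN^2}$ there are $u_1,\dots,u_m\in SO(n)$ whose Gram matrix
$$\Lambda_{jl}=\operatorname{tr}(u_j^\top u_l)/n$$
satisfies $|\Lambda_{jl}|\le1/4$ for $j\ne l$. Set $a_j=(u_j\otimes I_r)\oplus I_p$.

**Notation.** Fix a nontrivial irreducible $\pi=\bigotimes_{j\in J}\pi_j$, where $J$ is the set of nontrivial factors, and restrict $\Lambda$ to $J$. Write $U=\pi(a)$ and $P=P_\Delta$. Let $\mathcal V$ be the range of $P$, which we may assume is nonzero, and let $A=PU|_{\mathcal V}$.

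Let $X^\alpha$ be an orthonormal basis of the traceless Hermitian matrices, and let $e_{xy}$ be the matrix units. Put
$$X_j^\alpha=d\pi_j(X^\alpha),\qquad E_j^{xy}=d\pi_j(e_{xy}-\delta_{xy}I/N).$$
For a real symmetric matrix $M$ indexed by $J$, define
$$H_M=\sum_{j,l}M_{jl}\,\Omega_{jl},\qquad\Omega_{jl}=\sum_\alpha X_j^\alpha X_l^\alpha .$$
The operator $H_M$ commutes with $\Delta$ and is positive semidefinite when $M$ is. It vanishes on $\mathcal V$ when $M$ is the all-ones matrix $\mathbf 1$.

The Casimir operator $\Omega_{jj}$ is a scalar, at least $N-1/N\ge N/2$. Its value in the adjoint representation is $2N$. Write $H_I=N\sigma$, so that $|J|\le2\sigma$. Since $\mathfrak{sl}_N$ has a unique invariant bilinear form up to scale, traceless matrices $Y,Z$ satisfy
$$P\,d\pi_j(Y)\,d\pi_l(Z)\,P=\frac{\operatorname{tr}(YZ)}{N^2-1}\,\Omega_{jl}P.\tag{2}$$

**The penalty.** With $\circ$ denoting the entrywise product, define
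$$K=\sum_{L\ge0}2^{-L}\Lambda^{\circ L},\qquad H=H_K .$$
Every summand is positive semidefinite, $K_{jj}=2$, and $K\circ\Lambda=2(K-\mathbf 1)$. Consequently,
$$K\circ\Lambda\preceq2K,\qquad H_{K\circ\Lambda}=2H\ \text{ on }\mathcal V.\tag{3}$$

**Lemma 3.** *We have $H\succeq N\sqrt\sigma/8$, and $K\circ K\preceq\ell K$ for some $\ell\le C\log(2+\sigma)$. Moreover, $\|H^{\pm1/2}AH^{\mp1/2}\|\le2$ on $\mathcal V$.*

*Proof.* Let $L_0=\lceil\log_4(2|J|)\rceil$. For $L\ge L_0$, Gershgorin's theorem gives $\frac12I\preceq\Lambda^{\circ L}\preceq\frac32I$. Thus $K\succeq2^{-L_0-1}I\succeq I/(8\sqrt\sigma)$, which proves the first claim.

Next, $K\circ K=\sum_L(L+1)2^{-L}\Lambda^{\circ L}$. The terms with $L\le L_0$ sum to at most $(L_0+1)K$. The others sum to at most $3(L_0+3)2^{-L_0}\Lambda^{\circ L_0}\preceq3(L_0+3)K$.

Finally, (2) gives $PU^*HUP=H_{K\circ\Lambda'}P$, where
$$\Lambda'_{jl}=\frac{|\operatorname{tr}(a_ja_l^{-1})|^2-1}{N^2-1}=\frac{(p+q\Lambda_{jl})^2-1}{N^2-1}.$$
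This is a convex combination of $1$, $\Lambda_{jl}$ and $\Lambda_{jl}^2$, so $K\circ\Lambda'\preceq4K$. Since $H$ commutes with $P$, we obtain $A^*HA\preceq4H$. The same argument with $U^*$ gives $AHA^*\preceq4H$. ∎

**A concentrated statistic.** Factor $K_{jl}=\sum_f\phi_f(j)\phi_f(l)$ with real $\phi_f$. For $\mu=(f,x,y)$ with $x\le q<y$, put
$$Y_\mu=\sum_j\phi_f(j)E_j^{xy},\qquad F=\sum_\mu Y_\mu^*Y_\mu .$$

**Lemma 4.** *Let $\eta^2=6/r+8(16\ell+10r)/\sqrt\sigma$. Every $v\in\mathcal V$ satisfies*
$$\|Fv-c_0Hv\|\le\eta\,\|c_0Hv\|,\qquad\|U^{\mp1}FU^{\pm1}v-2c_0Hv\|\le\eta\,\|2c_0Hv\| .$$

*Proof.* Let $V\in\{I,U,U^*\}$. Within this proof, replace $Y_\mu$ by $V^*Y_\mu V$ and $F$ by $V^*FV$. Then
$$Y_{f,x,y}=\sum_j\sum_{x'\le q}\phi_f(j)\,(w_j)_{xx'}E_j^{x'y},$$
where $w_j$ is $I_q$, $u_j\otimes I_r$ or $u_j^\top\otimes I_r$, respectively. Put $\bar K_{jl}=K_{jl}\operatorname{tr}(w_j^\top w_l)/q$ and $\bar H=H_{\bar K}$. Thus $\bar K$ is $K$ or $K\circ\Lambda$, and by (3), $\bar H$ equals $H$ or $2H$ on $\mathcal V$. Equation (2) gives $PFv=c_0\bar Hv$, so
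$$\|Fv-c_0\bar Hv\|^2=\|Fv\|^2-c_0^2\|\bar Hv\|^2.\tag{4}$$

We bound $\|Fv\|^2$ using a Bochner-type identity. Let $Z_\mu$ be self-adjoint, let $Q=\sum_\mu Z_\mu^2$, and suppose that $\sum_\nu[Z_\nu,[Z_\nu,Z_\mu]]=\theta Z_\mu$ for all $\mu$. Expanding $\sum_\nu[Z_\nu,[Z_\nu,Q]]$ directly and by the Leibniz rule gives
$$Q^2=\sum_\nu Z_\nu QZ_\nu+\sum_{\mu,\nu}[Z_\mu,Z_\nu]^2+\theta Q.\tag{5}$$
The middle sum is negative semidefinite.

*(a) Reordering $F^2$.* Let $\tilde F=\sum_\mu Y_\mu Y_\mu^*$ and $\mathcal D=\sum_jd\pi_j(pI_q\oplus(-q)I_p)$. The operator $\mathcal D$ commutes with $U$ and vanishes on $\mathcal V$. The commutation relations of matrix units, together with $K_{jj}=2$, give
$$[Y_\mu,Y_\nu]=0,\qquad\tilde F-F=2\mathcal D,\qquad[\mathcal D,Y_\mu]=NY_\mu .$$
Apply (5) to the operators $(Y_\mu+Y_\mu^*)/\sqrt2$ and $(Y_\mu-Y_\mu^*)/(i\sqrt2)$. By these relations and the Jacobi identity, $\theta=2N$. Also $Q=2F+2\mathcal D=2\tilde F-2\mathcal D$. Put
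$$T_+=\sum_{\mu,\nu}\|Y_\mu Y_\nu v\|^2,\qquad T_-=\sum_{\mu,\nu}\|Y_\mu^*Y_\nu^*v\|^2 .$$
At $v$, the first sum in (5) contributes
$$\sum_\nu\langle Y_\nu v,QY_\nu v\rangle+\sum_\nu\langle Y_\nu^*v,QY_\nu^*v\rangle=2T_++2T_-+4N\langle v,Fv\rangle .$$
Since $Qv=2Fv$, we obtain
$$\|Fv\|^2\le\tfrac12(T_++T_-)+2Nc_0\langle v,\bar Hv\rangle.\tag{6}$$

*(b) Averaging over $\Delta$.* Let $\Xi$ be the vector-valued tensor with entries $E_j^{xy}E_l^{x'y'}v$, where $x,y,x',y'$ all range over $\{1,\dots,N\}$. Let $R$ be the positive semidefinite matrix on $\mathbb C^J\otimes\mathbb C^N$ with blocks $R_{jl}=K_{jl}(w_j^\top w_l\oplus0_p)$. Extending the ranges of $y,y'$ in $T_+$ only adds nonnegative terms. Hence
$$T_+\le\langle\Xi,(R\otimes R)\Xi\rangle,$$
where $R\otimes R$ acts on the indices $(j,x)$ and $(l,x')$.

Because $v$ is $\Delta$-invariant, applying a diagonal element $h^{-1}$ to the entries of $\Xi$ has the same effect as applying $\bar h$ to $x,x'$ and $h$ to $y,y'$. The action on $y,y'$ does not change the quadratic form. We may therefore average $R\otimes R$ under simultaneous conjugation of the two copies of $\mathbb C^N$.

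Let $\Pi_\pm$ project onto the symmetric and antisymmetric tensors in $\mathbb C^N\otimes\mathbb C^N$. By Schur's lemma, the average is
$$\sum_\pm\frac{M_0\pm M_1}{N(N\pm1)}\otimes\Pi_\pm .$$
Here $M_0$ and $M_1$ act on $\mathbb C^J\otimes\mathbb C^J$, with entries $\operatorname{tr}R_{jl}\operatorname{tr}R_{j'l'}$ and $\operatorname{tr}(R_{jl}R_{j'l'})$. In particular, $M_0=q^2\bar K\otimes\bar K$.

For any positive semidefinite $R$, the matrices $M_0\pm M_1$ are positive semidefinite. Apart from zero blocks, our $R$ has the form $R'\otimes I_r$. With primes denoting the corresponding matrices for $R'$, we have $M_0=r^2M_0'$ and $M_1=rM_1'$. Hence $\pm M_1\preceq M_0/r$.

Put $T=\langle\Xi,(\bar K\otimes\bar K)\Xi\rangle$. Since $(N+1)/p\le1+2/r$ and $r\ge9$,
$$T_+\le\frac{(1+1/r)\,q^2}{N(N-1)}\,T\le(1+1/r)(1+2/r)^2c_0^2\,T\le(1+6/r)\,c_0^2\,T.\tag{7}$$
Exchanging row and column indices gives the same bound for $T_-$.

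*(c) Reordering back.* Factor $\bar K_{jl}=\sum_f\bar\phi_f(j)\bar\phi_f(l)$ with real $\bar\phi_f$, and let $Z_{f,\alpha}=\sum_j\bar\phi_f(j)X_j^\alpha$. Then $T=\sum_{\mu,\nu}\|Z_\mu Z_\nu v\|^2$. In (5), this family has $Q=\bar H$, $\theta=4N$ and $\sum_{\mu,\nu}[Z_\mu,Z_\nu]^2=-2NH_{\bar K\circ\bar K}$. By (3) and Lemma 3, $\bar K\circ\bar K\preceq4\ell K$. Therefore
$$T\le\|\bar Hv\|^2+8N\ell\,\langle v,\bar Hv\rangle.\tag{8}$$

Lemma 3 also gives $N\langle v,\bar Hv\rangle\le8\|\bar Hv\|^2/\sqrt\sigma$. Substitute (6)–(8) into (4), and use $1+6/r\le2$ and $1/c_0\le5r$. ∎

**Lemma 5.** *If $\eta\le1$, then $\|A\|\le7\eta^{1/4}$.*

*Proof.* On $\mathcal V$, define $M=PFU/c_0$ and $M'=PUF/c_0$, and put
$$A_1=H^{-1}M,\qquad A_2=\tfrac12MH^{-1},\qquad A_3=M'H^{-1},\qquad A_4=\tfrac12H^{-1}M'.$$
Lemma 4 shows that $\|A_i-A\|\le\eta$ for every $i$. For $A_1$ and $A_4$, apply it to the adjoints. In particular, $\|A_i\|\le2$.

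Write $\|Z\|_s=\|H^sZH^{-s}\|$, which is log-convex in $s$. Define
$$W=H^{-1/2}MH^{-1/2},\qquad W'=\tfrac12H^{-1/2}M'H^{-1/2}.$$
We have $\|A_1-A_4\|_1=\|2A_2-A_3/2\|\le5$ and $\|A_3-A_2\|_{-1}=\|2A_4-A_1/2\|\le5$. Both differences have norm at most $2\eta$ at $s=0$. Interpolation gives
$$\|W-W'\|=\|A_1-A_4\|_{1/2}\le\sqrt{10\eta},\qquad\|2W'-W/2\|=\|A_3-A_2\|_{-1/2}\le\sqrt{10\eta}.$$
Since $\frac32W=2(W-W')+(2W'-W/2)$, it follows that $\|W\|\le7\sqrt\eta$.

Now $\|A_1\|_{1/2}=\|W\|$, and $\|A\|_{1/2}\le2$ by Lemma 3. Interpolating again,
$$\|A\|_{1/4}\le\|A_1\|_{1/4}+\|A-A_1\|_{1/4}\le(14\sqrt\eta)^{1/2}+(9\eta)^{1/2}\le7\eta^{1/4}.$$
The same bound holds for $\|A\|_{-1/4}$, using $\|A_2\|_{-1/2}=\|W\|/2$. A last interpolation gives the claim. ∎

No upper bound on $H$ was needed. Fix $r$, and then $\sigma_0$, so that $\eta\le14^{-4}$ whenever $\sigma\ge\sigma_0$. Both are absolute constants, and
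$$\|A\|\le1/2\qquad\text{whenever }\sigma\ge\sigma_0.\tag{9}$$

**The remaining representations.** Let $\pi$ be any nontrivial irreducible representation and $v\in\mathcal V$ a unit vector. Put $t=\lceil4\sigma_0\rceil$ and $w=v^{\otimes t}$. Fix $j\in J$, and let $\lambda=\Omega_{jj}\ge N/2$.

By invariance and (2), $\langle v,X_j^\alpha v\rangle=0$ and $\langle X_j^\alpha v,X_j^{\alpha'}v\rangle=\delta_{\alpha\alpha'}\lambda/(N^2-1)$. The Casimir operator of the $j$-th factor in $\pi^{\otimes t}$ is
$$\mathcal C=t\lambda+2\sum_{i<i'}\sum_\alpha X^\alpha_{j,(i)}X^\alpha_{j,(i')},$$
where $(i)$ marks the tensor position. Distinct pairs $i<i'$ send $w$ to orthogonal vectors, so
$$\|(\mathcal C-t\lambda)w\|^2\le\frac{2t^2\lambda^2}{N^2-1}.$$
By Chebyshev's inequality, the part of $w$ on which $\mathcal C<t\lambda/2$ has squared norm at most $8/(N^2-1)\le1/2$. The rest lies in irreducible components with $\sigma\ge t/4\ge\sigma_0$, where (9) applies.

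The $\Delta$-invariant subspace of $\pi^{\otimes t}$ contains $\mathcal V^{\otimes t}$. Hence
$$\|Av\|^{2t}\le\|P_\Delta U^{\otimes t}w\|^2\le\tfrac12+\tfrac12\cdot\tfrac14=\tfrac58 .$$
This proves Proposition 1 with $\gamma=1-(5/8)^{1/(2t)}$. ∎
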